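\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sw}{\mathrm{switch}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An Instance-Optimal Cost of Learning in Online Decision-making\\ via Anchored Dual Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
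\maketitle

\begin{abstract}
We study online revenue maximization with lower and upper bounds on cumulative costs. Contexts are i.i.d., and the revenue and cost functions are estimated by an arbitrary learning process. Lobos, Grigas and Wen (2021) bound regret and constraint violation by $O(\sqrt T)$ plus a term of first order in the estimation errors $\eps_t$. We give an algorithm with regret $O(\sqrt T+\sum_t\omega(O(\eps_t)))$, where $\omega$ is a modulus of the instance that always satisfies $\omega(s)\le s$. The modulus is $o(s)$ for every instance with finitely many decisions, including instances with ties or several dual solutions. It is $O(s^{1+\beta})$ under a margin condition, and it vanishes near zero when both decisions and contexts are finite. The algorithm knows neither $\omega$ nor the errors. For rules that obtain their revenue information from the learner, we prove a matching lower bound on every instance, up to absolute constants in front of $\omega$ and in its argument. Given a lower bound on the Slater margin, the violation is $O(\sqrt T)$ once the cost errors are below a fixed fraction of that margin, even if the learner does not converge.
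\end{abstract}

\section{Introduction}

An agent faces $T$ random contexts, one at a time, and answers each with a decision that earns revenue and incurs $K$ costs. Each total cost has a budget that cannot be exceeded and possibly a minimum that should be reached. The agent sees the revenue and cost functions only through estimates supplied by a separate learning process. This model is due to \citet{lobos}. It describes, for instance, an advertising platform that paces campaigns using a prediction system that it does not control.

The main theorem of \citet{lobos} splits the regret of dual mirror descent into a decision-making term $\Delta_{\mathrm{DM}}=O(\sqrt T)$ and a learning term $\Delta_{\mathrm{Learn}}$, which they bound by the order of $\sum_t\|\theta^t-\theta^*\|$. The first term cannot be improved in the worst case \citep{balseiro}. The second dominates whenever the learner converges more slowly than $t^{-1/2}$, and it is linear in $T$ if the learner has any persistent bias. We ask how much of it is necessary.

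An estimation error does harm in two ways. It misranks decisions, but only decisions of nearly equal value, so this loss is often of higher order. It also makes the agent spend at the wrong rate. That loss is of first order, but spending is observed and can be corrected. The difficulty is that the correction must be computed from the same wrong model. We show that it can nevertheless be carried out on every instance, so that only the loss from misranking remains.

\subsection{Contributions}
\begin{enumerate}
\item We replace the first-order learning term by $3\,\E\sum_t\omega(\kappa\eps_t)$, where $\eps_t$ is the error of the $t$-th estimate, $\kappa$ is an absolute constant, and $\omega(s)\le s$ depends on the true instance (Theorem \ref{thm:main}). The decision-making term remains $O(\sqrt T)$. We need no convexity, no nondegeneracy, and no assumption on the dual iterates. The algorithm uses the same maximization oracle as \citet{lobos} and is given no error bounds.
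\item We show that $\omega(s)=o(s)$ whenever the decision set is finite, that $\omega(s)=O(s^{1+\beta})$ under a margin condition, and that $\omega$ vanishes near zero on finite instances (Proposition \ref{pro:modulus}). For $\beta=1$, errors of order $t^{-1/4}$ thus give regret $O(\sqrt T)$ in place of $O(T^{3/4})$.
\item We prove on every instance that $\omega$ is the right modulus for rules that leave the use of revenue observations to the learner (Theorem \ref{thm:lower}). Both our algorithm and that of \citet{lobos} are such rules.
\item Under a Slater condition at the true parameter alone, we bound the violation of the lower constraints with no dependence on revenue errors or on small cost errors (Proposition \ref{pro:feas}). This result, unlike its counterpart in \citet{lobos}, uses a lower bound on the Slater margin to set the one parameter of the algorithm.
\end{enumerate}

\subsection{Related Work}

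For known revenue and cost functions, dual first-order methods attain regret of order $\sqrt T$ \citep{agrawal,balseiro}. \citet{chiefari} treat general constraints with an unknown Slater margin, for both stochastic and adversarial inputs. \citet{yu} dispense with the Slater condition in constrained online convex optimization. These papers have no external learner. \citet{lobos} add one, and \citet{liu} combine dual updates with predict-then-optimize learning. As printed, the learning term in Theorem 1 of \citet{lobos} contains only cost errors. Section \ref{sec:examples} shows that revenue errors must appear as well, so we compare with the first-order bound that includes both.

In contextual bandits with constraints, the decision-maker also controls exploration. Reductions to regression \citep{han,slivkins,sarkar} give bounds that scale with the square root of $T$ times the cumulative squared error, or worse, which is again first order in a typical error. They only need accuracy along the decisions played, whereas we measure errors uniformly, so our results do not subsume theirs. Faster instance-dependent rates are known when the fluid linear program is nondegenerate \citep{chen,benyahmed}. The closest of these is \citet{benyahmed}, who obtains logarithmic regret and $\tilde O(\sqrt T)$ violation from optimistic estimates whose squared errors have a logarithmic sum. We do not go below $\sqrt T$, but we allow degenerate and infinite instances, hard budgets, and learners that are slow or biased by an unknown amount.

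That plug-in decisions lose less than first order under a margin condition is classical \citep{audibert,hu}. Guarantees of this kind for allocation from predictions appear in \citet{allocate}, and a quadratic dependence on forecast error appears in resource-constrained pricing \citep{ao}. What is new here, to our knowledge, is an online guarantee that tolerates wrong cost estimates and identifies the right dependence on the error for every instance.

Several of our tools are borrowed. Shifting model constraints by a measured bias is the constraint adaptation of \citet{chachuat}, and restricting the step is the trust-region principle \citep{conn}. Restarts in shrinking balls are used by \citet{juditsky}, and differences from an anchor are used for variance reduction by \citet{johnson}. The analysis derives an error bound from the variational principle of \citet{ekeland}, as in \citet{aze}, and uses the interior-point mixing argument of \citet{robinson}.

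\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max\{x,0\}$. The largest coordinate of a vector $x$ is $\max x$. The total variation distance between probability measures is $d(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$. If a function takes values in an interval of length $a$, its expectation is $a$-Lipschitz for $d$. The letter $C$ denotes an absolute constant that may change from line to line. All sets are Borel and all functions are measurable.

\section{Preliminaries and Algorithm}

Decisions, contexts and parameters lie in subsets $\calZ$, $\calW$ and $\Theta$ of Euclidean spaces. The revenue $f(z;\theta,w)\in\R$ and the costs $c(z;\theta,w)\in\R^K$ satisfy $|f|\le\bar f$ and $\|c\|_\infty\le\bar C$, with $\bar f,\bar C>0$. (For the revenue, \citet{lobos} state only an upper bound at the true parameter.) The true parameter is $\theta^*$, and we omit the parameter from the notation when it equals $\theta^*$. Contexts $w^1,w^2,\dots$ are i.i.d.\ with unknown law $\calP$. The agent aims to maximize total revenue subject to
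\begin{equation}\label{eq:constraints}
T\alpha_kb_k\le\sum_t c_k(z^t;w^t)\le Tb_k\qquad(k\in[K]),
\end{equation}
where $b_k>0$ and $\alpha_k\in[-1,1)\cup\{-\infty\}$. Put $\underline b=\min_kb_k$ and $\bar b=\max_kb_k$.

We keep the benchmark of \citet{lobos}. For $\gamma\in[0,1]$, replace $f(z;w^t)$ by $(1-\gamma)f(z;w^t)+\gamma\E_{\calP}f(z;w)$, and do the same for $c$. Let $\OPT(\calP,\gamma)$ be the expected optimal value in hindsight of the resulting problem under \eqref{eq:constraints}. The benchmark is $\OPT(\calP)=\sup_\gamma\OPT(\calP,\gamma)$.

\subsection{Dynamics and Regret Definition}

At the start of period $t$, the process stops if some remaining budget is below $\bar C$. Otherwise an arbitrary learner computes $\theta^t$ from the history. The agent then sees $w^t$, chooses $z^t$, and observes $c(z^t;w^t)$ exactly and the revenue possibly with noise. Let $\tau\le T$ be the number of periods played. The stopping rule guarantees the upper bounds in \eqref{eq:constraints}. An algorithm $A$ is evaluated by
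\begin{align*}
\mathrm{Regret}(A|\calP)&=\OPT(\calP)-\E\sum_{t\le\tau}f(z^t;w^t),\\
\mathrm{Viol}(A|\calP)&=\E\max_{k\in[K]}\Big[T\alpha_kb_k-\sum_{t\le\tau}c_k(z^t;w^t)\Big]_+ .
\end{align*}
Our algorithm has one parameter, a price $M\ge\bar f/\underline b$ per unit of cost. The errors of an estimate $\theta$ are
\[
\eps^f(\theta)=\sup_{z,w}|f(z;\theta,w)-f(z;w)|,\qquad
\eps^c(\theta)=\sup_{z,w}\|c(z;\theta,w)-c(z;w)\|_\infty .
\]
We set $\eps^c_t=\eps^c(\theta^t)$ and $\eps_t=\eps^f(\theta^t)+M\eps^c_t$. If $f$ and $c$ are Lipschitz in $\theta$, then $\eps_t=O(\|\theta^t-\theta^*\|)$.

\subsection{Dual Problem and Anchored Dual Mirror Descent}

Let $g(z;\theta,w)\in\R^m$ be the vector whose coordinates are $0$, the numbers $M(c_k-b_k)$, and the numbers $M(\alpha_kb_k-c_k)$ for finite $\alpha_k$. Then $m\le2K+1$. Set
\[
B=M(\bar C+\bar b),\qquad L=1+\log m,
\]
so that $|f|\le B$ and $\|g\|_\infty\le B$. For $\lambda$ in the probability simplex $\Lambda\subset\R^m$, define
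\begin{align*}
\varphi(\lambda;\theta,w)&=\max_{z\in\calZ}\,\{f(z;\theta,w)-\lambda^\top g(z;\theta,w)\},\\
\gap(z;\lambda,\theta,w)&=\varphi(\lambda;\theta,w)-f(z;\theta,w)+\lambda^\top g(z;\theta,w),
\end{align*}
and $D(\lambda)=\E_\calP\varphi(\lambda;w)$. Like \citet{lobos}, we assume an oracle that returns a maximizer $z(\lambda;\theta,w)$.

A \emph{policy} $\pi$ is a randomized map from contexts to decisions, identified with the joint law of $(w,z)$ when $w\sim\calP$. The set of policies is convex, and it is complete for $d$. Write $\calB(\pi,r)$ for a closed ball in this set. With the true functions, let
\[
F(\pi)=\E_\pi f,\quad G(\pi)=\E_\pi g,\quad J(\pi)=F(\pi)-\max G(\pi),\quad V=\sup_\pi J(\pi),\quad \ell(\pi)=V-J(\pi).
\]
Thus $J$ is the mean revenue less $M$ times the largest violation in the mean, and the loss $\ell$ is convex and nonnegative.

\begin{proposition}\label{pro:dual}
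We have $V=\min_{\lambda\in\Lambda}D(\lambda)$ and $\OPT(\calP)\le TV$.
\end{proposition}

The algorithm repeatedly improves an \emph{anchor} policy $\pi_0$, using a frozen estimate $\hat\theta$. Hats denote quantities evaluated at $\hat\theta$. The costs of the anchor are measured, and the model is used only to predict the effect of changing some of its decisions. A decision $y$ is changed if the predicted gain exceeds a fee $\nu\ge0$:
\[
\sw(y;\lambda,\nu,w)=\begin{cases}z(\lambda;\hat\theta,w)&\text{if }\gap(y;\lambda,\hat\theta,w)>\nu,\\ y&\text{otherwise.}\end{cases}
\]
The fee is the dual variable of an extra constraint, which allows a fraction $r$ of the decisions to change. Algorithm \ref{alg:stage} runs dual mirror descent for a grid of values of $r$ and then chooses $r$ from the cost errors it observes.

\begin{algorithm}[ht]
\caption{$\mathrm{Stage}(\hat\theta,\pi_0,n,\rho)$, lasting $3n$ periods, with $\rho\ge1/\sqrt n$}\label{alg:stage}
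\begin{algorithmic}
\STATE Let $\calR=\{1,\frac12,\frac14,\dots\}\cap[\frac1{4\sqrt n},1]$. Let $u_t$ be the largest value of $\|\hat g(z^s;w^s)-g(z^s;w^s)\|_\infty$ over the periods $s<t$ of this stage, initially $0$.
\STATE 1. \textbf{Measure.} Play $\pi_0$ for $n$ periods. Let $\tilde g$ be the average of the observed vectors $g$.
\STATE 2. \textbf{Train.} Play $\pi_0$ for $n$ more periods, with contexts and decisions $(w_i,y_i)$. For each $r\in\calR$, start from uniform $\lambda_1\in\Lambda$ and $\nu_1=0$, and compute for $i\in[n]$
\begin{gather*}
x_i=\sw(y_i;\lambda_i,\nu_i,w_i),\qquad I_i=\one(x_i\ne y_i),\qquad \Delta g_i=\hat g(x_i;w_i)-\hat g(y_i;w_i),\\
\lambda_{i+1,k}\propto\lambda_{i,k}\exp\big(B^{-1}\sqrt{L/n}\,(\tilde g+\Delta g_i)_k\big),\qquad
\nu_{i+1}=\big[\nu_i+B(I_i-r)/\sqrt n\big]_+ .
\end{gather*}
Let $\sigma^r$ be the policy that, given $w$, draws $y$ from $\pi_0$ and $i$ uniformly from $[n]$, and returns $\sw(y;\lambda_i,\nu_i,w)$.
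\STATE 3. \textbf{Deploy.} In each of the next $n$ periods $t$, play $\sigma^{r_t}$, where $r_t=\max\{r\in\calR: ru_t\le B\rho\}$.
\STATE \textbf{Output:} the uniform mixture of the $n$ policies played in Step 3.
\end{algorithmic}
\end{algorithm}

The radius $r_t$ exists because $u_t\le2B$ and $\min\calR<1/(2\sqrt n)$. Algorithm \ref{alg:main} chains the stages.

\begin{algorithm}[ht]
\caption{Anchored Dual Mirror Descent (run until the process stops)}\label{alg:main}
\begin{algorithmic}
\FOR{epoch $q=0,1,2,\dots$}
\STATE 1. If $q=0$, set $\hat\theta=\theta^1$. Otherwise set $\hat\theta=\theta^t$ for a uniformly random period $t$ of epoch $q-1$.
\STATE 2. Let $\pi_0$ be a constant policy.
\STATE 3. For $j=0,\dots,q$, set $\pi_{j+1}=\mathrm{Stage}(\hat\theta,\pi_j,2^j,\rho_j)$ with $\rho_j=\sqrt{(L+q-j)/2^j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A sample from $\pi_j$ is obtained by applying $j$ randomly chosen stored switching rules in turn. The algorithm therefore makes $O(\log T)$ oracle calls per period. It stores the dual iterates of the current epoch.

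\section{Regret Bound and Related Results}

We first define the modulus and state the upper and lower bounds. We then outline the proof and treat the lower cost constraints.

\subsection{Regret Bound}

\begin{definition}[Stability modulus]
A policy $\pi$ is \emph{$s$-stable} if $\ell(\pi)\le\ell(\pi')+s\,d(\pi,\pi')$ for every policy $\pi'$. Let $\omega(s)=\sup\{\ell(\pi):\pi\text{ is $s$-stable}\}$, with $\sup\emptyset=0$.
\end{definition}

A fully informed planner who paid $s$ for every changed decision would leave an $s$-stable policy as it is. The function $\omega$ is nondecreasing and depends only on the true instance and on $M$.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $\kappa$ with the following property. Let $A$ be Algorithm \ref{alg:main} with $M\ge\bar f/\underline b$. For every $\calP$, every learner and every $T$, we have $\mathrm{Regret}(A|\calP)\le\Delta_{\mathrm{DM}}+\Delta_{\mathrm{Learn}}$, where
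\[
\Delta_{\mathrm{DM}}=CM(\bar C+\bar b)\sqrt{TL},\qquad
\Delta_{\mathrm{Learn}}=3\,\E\sum_{t\le\tau}\omega(\kappa\eps_t).
\]
The bound also holds with $TV$ in place of $\OPT(\calP)$.
\end{theorem}

\begin{proposition}\label{pro:modulus}
The modulus has the following properties.
\begin{enumerate}
\item[(a)] On every instance, $\omega(s)\le s$.
\item[(b)] If $\calZ$ is finite, then $\omega(s)=o(s)$ as $s\to0$.
\item[(c)] Let $\lambda^*$ minimize $D$. Suppose that $\gap(z;\lambda^*,w)\ge\Gamma(w)$ for all $z\ne z(\lambda^*;w)$, where $\calP(\Gamma\le x)\le a_0x^\beta$ for some $a_0,\beta>0$ and all $x>0$. Then $\omega(s)\le a_0(2s)^{1+\beta}$.
\item[(d)] If $\calZ$ and $\calW$ are finite, there is $s_0>0$ such that $\omega(s)=0$ for $s<s_0$.
\end{enumerate}
\end{proposition}

Part (a) recovers the first-order bound, and the other parts improve on it. None requires a unique dual solution. By (d), on a finite instance a small enough persistent bias leaves the regret at $O(\sqrt T)$, whereas the algorithm of \citet{lobos} can have linear regret (Section \ref{sec:examples}). Table \ref{tab} lists the rates for a slowly converging learner.

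\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Regret & Violation\\
\midrule
First-order bound & $O(T^{1-a})$ & $O(T^{1-a})$\\
\midrule
Algorithm \ref{alg:main}, any instance & $O(T^{1-a})$ & $O(\sqrt T)$\\
\quad finite $\calZ$ & $o(T^{1-a})$ & $O(\sqrt T)$\\
\quad margin exponent $\beta$ & $O(\sqrt T+T^{1-a(1+\beta)})$ & $O(\sqrt T)$\\
\quad finite $\calZ$ and $\calW$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Rates on a fixed instance when $\eps_t=O(t^{-a})$ with $0<a<1/2$. The violation bounds for Algorithm \ref{alg:main} assume the hypotheses of Proposition \ref{pro:feas}.}\label{tab}
\end{table}

The proof of Theorem \ref{thm:main} gives the same bound for the penalized regret
\begin{equation}\label{eq:U}
U(A)=\E\Big[\tau V-\sum_{t\le\tau}f(z^t;w^t)+H\Big],\qquad H=\max\sum_{t\le\tau}g(z^t;w^t)\ge0 .
\end{equation}
The next theorem shows that its learning term is sharp on each instance.

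\begin{theorem}\label{thm:lower}
For every instance and every $s>0$, there is a revenue function $\tilde f$ with $\sup|\tilde f-f|\le2s$ and the following property. Let the learner always report $\tilde f$ and the true costs. Let $A$ be any rule, with any stopping time $\tau\le T$, that does not read the observed revenues. It may know $\calP$. Then
\[
U(A)+\tilde U(A)\ge\tfrac12\,\omega(s)\,\E\tau,
\]
where $\tilde U$ is \eqref{eq:U} for the instance whose true revenue is $\tilde f$.
\end{theorem}

On the second instance the learner is exact, and the run of $A$ has the same law on both. Suppose that $A$ is consistent with an exact learner, meaning that $\tilde U$, $\E H$ and $\E[T-\tau]$ are $o(T)$. Then on the first instance, where $\eps_t\le2s$, it earns at most $TV-\frac12T\omega(s)+o(T)$. Theorem \ref{thm:main} guarantees at least $TV-3T\omega(2\kappa s)-O(\sqrt T)$. When there are no lower constraints and some decision has zero revenue and cost, Theorem \ref{thm:main} with an exact learner gives $\OPT(\calP)\ge TV-O(\sqrt T)$. In that case the lower bound applies to $\mathrm{Regret}(A|\calP)$ itself.

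For continuous decision sets, $\omega(s)$ can be of order $s$. Theorem \ref{thm:lower} then says that a better bound for such rules requires more information about the errors than their uniform size.

\subsection{Proof Sketch and Cost Feasibility}

The costs of the anchor are measured, so a policy within distance $r$ of it has its costs predicted with error $O(r\eps^c)$ plus sampling noise. Step 3 of Algorithm \ref{alg:stage} keeps this error at the noise level $\rho$, which still permits a radius of order $\rho/\eps^c$. We need to show that this radius is large enough. By Ekeland's principle, a policy with loss $\omega(S)+x$ lies within distance $x/S$ of a policy with loss at most $\omega(S)$. Take $S$ to be a large multiple of the estimation error. If the anchor has loss $\omega(S)+O(\rho)$, such a policy lies well inside the ball, and the stage again reaches loss $\omega(S)$ plus the current noise. Thus the excess over $\omega(S)$ follows the noise down as the stages lengthen. The parameter $S$ appears only in the analysis.

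The algorithm never uses the true revenue, so the same argument applies with the true revenue replaced by zero. The loss then measures infeasibility alone, and we obtain the following bound.

\begin{proposition}\label{pro:feas}
Suppose that some policy satisfies $\alpha_kb_k+\delta\le\E\,c_k(z;w)\le b_k-\delta$ for all $k$, where $\delta>0$. If $A$ is Algorithm \ref{alg:main} with $M\ge\max\{\bar f/\underline b,\,32\bar f/\delta\}$, then
\[
\mathrm{Viol}(A|\calP)\le C\,\frac{\bar b}{\underline b}\Big((\bar C+\bar b)\sqrt{TL}+\E\sum_{t\le\tau}\eps_t^c\,\one\big(\eps_t^c\ge\delta/(2\kappa)\big)\Big).
\]
\end{proposition}

\section{Additional Results and Examples}\label{sec:examples}

All three examples have $\calZ=\{0,1\}$, $K=1$ and no lower constraint. The first two have a single context and concern the algorithm of \citet{lobos} with the Euclidean reference function, $\lambda^1=0$ and $\eta=T^{-1/2}$. It chooses $z^t$ to maximize $f(z;\theta^t)-\lambda^tc(z;\theta^t)$ and sets $\lambda^{t+1}=[\lambda^t+\eta(c(z^t;\theta^t)-b)]_+$.

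\textbf{Revenue errors must enter the bound.} Take $f=\theta z$, $c=0$, $b=1$, $\theta^*=1$ and $\theta^t=-1$. Then $\lambda^t=z^t=0$ throughout, and the regret is $T$. The dual iterates are bounded and there are no cost errors, so the bound printed in their Theorem 1 would be $O(\sqrt T)$. The missing term is lost where their proof evaluates the true dual function at the decision that is optimal for $\theta^t$. The case of known $\theta^*$ is not affected by this step.

\textbf{Their algorithm can lose at first order on a finite instance.} Take $f=z$, $c=\theta z$, $b=1/2$, $\theta^*=1$ and $\theta^t=1+s$ with $0<s\le1$. The multiplier increases only when it is at most $1$, so $\lambda^t\le3$. Summing the updates gives $(1+s)\sum_tz^t\le T/2+3\sqrt T$. Since $\OPT(\calP)=\lfloor T/2\rfloor$, the regret is at least $sT/4-O(\sqrt T)$. Algorithm \ref{alg:main} has regret $O(\sqrt T)$ for all small $s$, by Proposition \ref{pro:modulus}(d).

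\textbf{The exponent $1+\beta$ is sharp even for rules that read revenues.} Let $0<s\le1$ and $w=(i,v)$, with $i$ uniform on $[2T]$ and $v$ an independent Bernoulli variable of mean $s^\beta$. Costs are zero. Decision $0$ earns nothing. Decision $1$ earns $1$ if $v=0$ and $\theta_i^*\in\{-s,s\}$ if $v=1$. The condition of Proposition \ref{pro:modulus}(c) holds with $a_0=1$, and the learner $\theta^t=0$ has $\eps_t=s$. Draw the signs of $\theta^*$ independently and uniformly. In each period, with probability at least $s^\beta/2$, the index $i$ is new and $v=1$. Any rule then loses $s/2$ in expectation against the best decision. Hence its regret is at least $Ts^{1+\beta}/4$ for some $\theta^*$.

\section{Proofs}

We use the following form of the minimax theorem \citep{fan}. If $\Phi(\pi,\lambda)$ is concave in $\pi$ on a convex set, and convex and continuous in $\lambda\in\Lambda$, then $\sup_\pi\min_\lambda\Phi=\min_\lambda\sup_\pi\Phi$.

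\subsection{Proof of Proposition \ref{pro:dual}}
\begin{proof}
For $\Phi=F(\pi)-\lambda^\top G(\pi)$ we have $\min_\lambda\Phi=J(\pi)$ and $\sup_\pi\Phi=D(\lambda)$. This proves the first claim. Now fix $\gamma$ and a feasible solution of the corresponding hindsight problem. Its interpolated vectors $g$ have a nonpositive sum. Subtracting the inner product of this sum with $\lambda$ shows that its objective value is at most $\sum_{t\le T}((1-\gamma)\varphi(\lambda;w^t)+\gamma D(\lambda))$. Take expectations and minimize over $\lambda$.
\end{proof}

\subsection{Intermediate Results}\label{sec:inter}

In this subsection we divide $f$ and $M$ by $B$, so that $B=1$. We fix an epoch and condition on its past and on $\hat\theta$. We let the epoch run to its end regardless of the budgets and of $T$, which is possible because it does not consult the learner. An epoch does not use the true revenue either. All statements below therefore hold with any function bounded by $1$ in the role of the true revenue $f$, with $\ell$ and $\omega$ defined accordingly.

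Write $\eps^f=\sup|\hat f-f|$ and $\eps^g=M\eps^c(\hat\theta)\le2$. The loss $\ell$ is $4$-Lipschitz and at most $3$. Fix a number $S>0$ with
\begin{equation}\label{eq:S}
S\ge16\eps^f+\kappa\eps^g,
\end{equation}
where $\kappa\ge16$ is chosen in the proof of Proposition \ref{pro:epoch}. The \emph{excess loss} $X(\pi)=[\ell(\pi)-\omega(S)]_+$ is convex and $4$-Lipschitz.

\begin{proposition}\label{pro:eb}
For every policy $\pi$ there is a policy $\pi^\flat$ with $\ell(\pi^\flat)\le\omega(S)$ and $d(\pi,\pi^\flat)\le X(\pi)/S$.
\end{proposition}
\begin{proof}
We may assume $X(\pi)>0$. The function $\ell$ is continuous and bounded below on a complete metric space. Ekeland's principle therefore gives an $S$-stable $\pi'$ with $\ell(\pi')+S\,d(\pi,\pi')\le\ell(\pi)$. By definition $\ell(\pi')\le\omega(S)$. Put $p=X(\pi)/(\ell(\pi)-\ell(\pi'))\in(0,1]$ and $\pi^\flat=(1-p)\pi+p\pi'$. Convexity gives $\ell(\pi^\flat)\le\omega(S)$, and $d(\pi,\pi^\flat)=p\,d(\pi,\pi')\le X(\pi)/S$.
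\end{proof}

The next result is the main geometric step. Although comparisons in the ball may be wrong by $2\eps r$, no such term appears in the conclusion.

\begin{proposition}\label{pro:ball}
Let $0<r\le1$, $0\le\eps\le S/8$ and $a\ge0$. Suppose that $\sigma\in\calB(\pi_0,r)$ satisfies
\begin{equation}\label{eq:local}
\ell(\sigma)\le\ell(\pi)+\eps\,d(\pi,\sigma)+a\qquad\text{for all }\pi\in\calB(\pi_0,r).
\end{equation}
Then $X(\sigma)\le[X(\pi_0)-Sr/4]_++2a$. If $r=1$, then $X(\sigma)\le2a$.
\end{proposition}
\begin{proof}
Put $h=X(\sigma)/S$, which we may assume positive. If $r=1$, take $\pi=\sigma^\flat$ in \eqref{eq:local}. This gives $X(\sigma)\le X(\sigma)/8+a$, which suffices.

Suppose next that $X(\pi_0)\le Sr/2$, so that $d(\pi_0,\pi_0^\flat)\le r/2$. Let $p=h/(h+r/2)$ and $\pi=(1-p)\sigma^\flat+p\pi_0^\flat$. Then $\ell(\pi)\le\omega(S)$, and
\[
d(\pi,\pi_0)\le(1-p)(r+h)+pr/2=r,\qquad d(\pi,\sigma)\le h+3pr/2\le4h .
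\]
By \eqref{eq:local}, $X(\sigma)\le4\eps h+a\le X(\sigma)/2+a$, and so $X(\sigma)\le2a$.

Finally suppose that $X(\pi_0)>Sr/2$. Let $p=Sr/(2X(\pi_0))$ and $\pi=(1-p)\pi_0+p\pi_0^\flat$. Then $d(\pi,\pi_0)\le r/2$ and $\ell(\pi)\le\omega(S)+X(\pi_0)-Sr/2$. By \eqref{eq:local},
\[
X(\sigma)\le X(\pi_0)-Sr/2+3\eps r/2+a\le X(\pi_0)-Sr/4+a .\qedhere
\]
\end{proof}

Now consider one stage with inputs $(\hat\theta,\pi_0,n,\rho)$, and let $\sigma_t$ be the policy played in period $t$. Define
\[
Q(\pi)=G(\pi_0)+\hat G(\pi)-\hat G(\pi_0),\qquad \hat J(\pi)=\hat F(\pi)-\max Q(\pi),\qquad
\chi_u(\pi)=\E_\pi\big[\|\hat g-g\|_\infty-u\big]_+ .
\]
Here $\hat J$ is the objective predicted by the model after it is corrected at the anchor, and it is $4$-Lipschitz. The function $\chi_u$ accounts for errors larger than those seen so far. It is $\eps^g$-Lipschitz in $\pi$ and nonincreasing in $u$.

\begin{proposition}\label{pro:accuracy}
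There are an absolute constant $C_0$ and a random variable $\zeta\ge0$ with the following properties. Given the history before the stage,
\[
\Prob\big(\zeta>C_0\sqrt{(L+x)/n}\big)\le e^{-x}\qquad\text{for all }x\ge0.
\]
Moreover:
\begin{enumerate}
\item[(i)] $\frac1n\sum_t\chi_{u_t}(\sigma_t)\le\zeta$, where the sum runs over all $3n$ periods of the stage;
\item[(ii)] for all $r\in\calR$ and $\pi\in\calB(\pi_0,r)$, we have $d(\sigma^r,\pi_0)\le r+\zeta$ and $\hat J(\sigma^r)\ge\hat J(\pi)-\zeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\av{\cdot}$ for the average over $i\in[n]$, and $\E_i$ for expectation given everything before the $i$-th training period. Under $\E_i$, the pair $(w_i,y_i)$ has law $\pi_0$. For a given $r$, set
\[
\Delta f_i=\hat f(x_i;w_i)-\hat f(y_i;w_i),\qquad
A_i=\Delta f_i-\lambda_i^\top\Delta g_i-\nu_iI_i=[\gap(y_i;\lambda_i,\hat\theta,w_i)-\nu_i]_+ .
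\]

\textbf{Step 1.} \emph{Pathwise bounds.} Gaps are at most $4$, and $\nu_i$ increases only when it is below a gap. Hence $\nu_i\le5$. Summing $\nu_{i+1}\ge\nu_i+(I_i-r)/\sqrt n$ and using $r\ge1/(4\sqrt n)$ gives
\begin{equation}\label{eq:count}
\av{I_i}\le r+5/\sqrt n\le21r .
\end{equation}
Summing $\nu_{i+1}^2\le\nu_i^2+2\nu_i(I_i-r)/\sqrt n+1/n$ gives $\av{\nu_iI_i}\ge r\av{\nu_i}-1/(2\sqrt n)$. Exponential weights with step $\eta$ and gains in $[-3,3]$ has regret at most $(\log m)/\eta+36\eta n/8$ \citep[Theorem 2.2]{cbl}. Therefore $\av{\lambda_i^\top(\tilde g+\Delta g_i)}\ge\max(\tilde g+\av{\Delta g_i})-6\sqrt{L/n}$. Together these yield
\begin{equation}\label{eq:upperA}
\av{A_i}\le\av{\Delta f_i}-\max(\tilde g+\av{\Delta g_i})+\av{\lambda_i}^\top\tilde g-r\av{\nu_i}+7\sqrt{L/n}.
\end{equation}

\textbf{Step 2.} \emph{Concentration.} Let $\zeta_0$ be the largest of
\[
\sqrt{L/n},\qquad\|\tilde g-G(\pi_0)\|_\infty,\qquad
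\frac1n\Big|\sum_t\big(\chi_{u_t}(\sigma_t)-(u_{t+1}-u_t)\big)\Big|,\qquad|\av{Z_i-\E_iZ_i}| .
\]
In the last expression $r$ ranges over $\calR$, and $Z$ ranges over the $m+3$ sequences $I$, $\Delta f$, $A$ and the coordinates of $\Delta g$. We set $\zeta=12\zeta_0$. The last three expressions are bounded by an absolute constant, so in proving the tail bound we may assume $L+x\le n$.

The increment $u_{t+1}-u_t=[\|\hat g(z^t;w^t)-g(z^t;w^t)\|_\infty-u_t]_+$ lies in $[0,2]$ and has conditional mean $\chi_{u_t}(\sigma_t)$. By the Azuma--Hoeffding inequality and a union bound, the second and third expressions are at most $C\sqrt{(L+x)/n}$, except with probability $e^{-x}/2$.

For the fourth expression we use the fact that small radii have small variance. This avoids a factor that depends on $|\calR|$. After division by $4$, each sequence satisfies $|Z_i|\le I_i$. For $0<a\le1/2$, the inequality $e^{v-v^2}\le1+v$, valid for $v\ge-1/2$, gives
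\[
\E_i\exp\big(a(\E_iZ_i-Z_i)-a^2Z_i^2\big)\le e^{a\E_iZ_i}(1-a\E_iZ_i)\le1 .
\]
By \eqref{eq:count}, $\sum_iZ_i^2\le21nr$ surely. Apply Markov's inequality to the product of these exponentials, for $Z$ and for $-Z$, with $a=\min\{1/2,\sqrt{v/(nr)}\}$. For every $v>0$ we obtain
\[
\Prob\big(|\av{Z_i-\E_iZ_i}|>22\sqrt{rv/n}+2v/n\big)\le2e^{-v}.
\]
For $r=2^{-l}$, choose $v=x+l+\log(8(m+3))$. Over all $l$ and all sequences, the failure probabilities sum to at most $e^{-x}/2$. Since $l2^{-l}\le1$, $l\le4\sqrt n$ and $L+x\le n$, every threshold is at most $C\sqrt{(L+x)/n}$. This proves the tail bound.

\textbf{Step 3.} \emph{The two conclusions.} The increments of $u_t$ sum to at most $2$. The left side of (i) is thus at most $2/n+\zeta_0\le\zeta$. By coupling and \eqref{eq:count}, $d(\sigma^r,\pi_0)\le\av{\E_iI_i}\le r+6\zeta_0$.

Let $\pi\in\calB(\pi_0,r)$. The two policies have the same context marginal. A maximal coupling conditional on $w$ therefore gives $(w,y,z)$ with $(w,y)\sim\pi_0$, $(w,z)\sim\pi$ and $\Prob(z\ne y)\le r$. Pointwise,
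\[
[\gap(y;\lambda_i,\hat\theta,w)-\nu_i]_+\ge(\hat f-\lambda_i^\top\hat g)(z;w)-(\hat f-\lambda_i^\top\hat g)(y;w)-\nu_i\one(z\ne y).
\]
Integrate with $(\lambda_i,\nu_i)$ held fixed, and average over $i$. Simultaneously for all such $\pi$,
\begin{equation}\label{eq:lowerA}
\av{\E_iA_i}\ge\hat F(\pi)-\hat F(\pi_0)-\av{\lambda_i}^\top(Q(\pi)-G(\pi_0))-r\av{\nu_i}.
\end{equation}
By the definition of $\sigma^r$, we have $\av{\E_i\Delta f_i}=\hat F(\sigma^r)-\hat F(\pi_0)$ and $\av{\E_i\Delta g_i}=Q(\sigma^r)-G(\pi_0)$. In \eqref{eq:upperA}, replace $\av{A_i}$, $\av{\Delta f_i}$, $\av{\Delta g_i}$ and both occurrences of $\tilde g$ by the corresponding means. Each replacement costs at most $\zeta_0$. Comparing the result with \eqref{eq:lowerA} gives
\[
\hat J(\sigma^r)\ge\hat F(\pi)-\av{\lambda_i}^\top Q(\pi)-12\zeta_0\ge\hat J(\pi)-\zeta.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:stage}
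Let $\bar X$ be the average of $X(\sigma_t)$ over the $n$ deployment periods. Then
\[
\bar X\le[X(\pi_0)-\kappa\rho/8]_++8\rho+30\zeta .
\]
The output of the stage has excess loss at most $\bar X$.
\end{proposition}
\begin{proof}
Fix a deployment period $t$ and write $r=r_t$ and $u=u_t$. The anchor was played in the $n$ measurement periods $s$, and $u_s\le u$ in each of them. Proposition \ref{pro:accuracy}(i) therefore gives $\chi_u(\pi_0)\le\zeta$. By part (ii), some mixture $\sigma$ of $\sigma_t$ and $\pi_0$ lies in $\calB(\pi_0,r)$ and has $d(\sigma,\sigma_t)\le\zeta$. It satisfies $\hat J(\sigma)\ge\hat J(\pi)-5\zeta$ for all $\pi\in\calB(\pi_0,r)$.

Split each coordinate of $\hat g-g$ into its truncation to $[-u,u]$ and a remainder. For every $\pi\in\calB(\pi_0,r)$ this shows that
\[
\|Q(\pi)-G(\pi)\|_\infty=\|(\hat G-G)(\pi)-(\hat G-G)(\pi_0)\|_\infty\le2ur+\chi_u(\pi)+\chi_u(\pi_0)\le2\rho+\chi_u(\pi)+\zeta .
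\]
Apply this to $\pi$ and to $\sigma$, and use that $\hat F-F$ is $2\eps^f$-Lipschitz:
\begin{align*}
\ell(\sigma)-\ell(\pi)=J(\pi)-J(\sigma)
&\le5\zeta+2\eps^fd(\pi,\sigma)+4\rho+\chi_u(\pi)+\chi_u(\sigma)+2\zeta\\
&\le(2\eps^f+\eps^g)\,d(\pi,\sigma)+4\rho+11\zeta+2\chi_u(\sigma_t).
\end{align*}
The second line uses $\chi_u(\pi)\le\chi_u(\sigma)+\eps^gd(\pi,\sigma)$ and $\chi_u(\sigma)\le\chi_u(\sigma_t)+2\zeta$. This is \eqref{eq:local} with $\eps=2\eps^f+\eps^g\le S/8$.

If $r<1$, the maximality of $r$ gives $\rho<2ru\le2r\eps^g$. By \eqref{eq:S}, it follows that $Sr/4\ge\kappa\rho/8$. For both $r<1$ and $r=1$, Proposition \ref{pro:ball} now yields
\[
X(\sigma_t)\le X(\sigma)+4\zeta\le[X(\pi_0)-\kappa\rho/8]_++8\rho+26\zeta+4\chi_{u_t}(\sigma_t).
\]
Average over $t$ and apply Proposition \ref{pro:accuracy}(i). The claim about the output follows from the convexity of $X$.
\end{proof}

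\begin{proposition}\label{pro:epoch}
Epoch $q$ has $N_q=3(2^{q+1}-1)$ periods, and over these periods
\[
\E\sum_t\ell(\sigma_t)\le N_q\,\omega(S)+C\sqrt{2^qL}.
\]
\end{proposition}
\begin{proof}
Set $\kappa=16(8+30C_0)$. Let $\zeta_j$ and $\bar X_j$ belong to stage $j$, and put
\[
\xi_j=[\zeta_j-C_0\rho_j]_+,\qquad Y_j=[X(\pi_j)-\kappa\rho_j/8]_+ .
\]
Integrating the tail bound of Proposition \ref{pro:accuracy} from $x=q-j$ gives
\[
\E\xi_j\le C_0e^{-(q-j)}2^{-j/2}=C_02^{-q/2}(\sqrt2/e)^{q-j}.
\]
Hence $\sum_j\E\xi_j\le C2^{-q/2}$. Proposition \ref{pro:stage} gives
\[
X(\pi_{j+1})\le\bar X_j\le Y_j+\kappa\rho_j/16+30\xi_j .
\]
For $j<q$ we have $\rho_j\le2\rho_{j+1}$, so $Y_{j+1}\le Y_j+30\xi_j$. Also $Y_0=0$, because $X\le3$, $\rho_0\ge1$ and $\kappa\ge128$. Thus $\E Y_j\le C2^{-q/2}$ for all $j\le q$.

The sum of $X(\sigma_t)$ over stage $j$ equals $2^j(2X(\pi_j)+\bar X_j)$, which is at most $2^j(3Y_j+\kappa\rho_j+30\xi_j)$. The expected sum over the epoch is therefore at most
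\[
C2^{q/2}+\kappa\sum_{j=0}^q\sqrt{2^j(L+q-j)}\le C\sqrt{2^qL}.
\]
The claim follows from $\ell\le\omega(S)+X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We return to the original units. Apply Proposition \ref{pro:epoch} with $S=\kappa(\eps^f(\hat\theta)+M\eps^c(\hat\theta))$. If this number is zero, let $S$ decrease to zero and use Proposition \ref{pro:modulus}(a). Since $\ell\ge0$, the bound also covers an epoch that is cut short.

Epoch $0$ contributes at most $9B$. Whether an epoch $q\ge1$ starts is decided before its $\hat\theta$ is drawn. If it starts, then all of epoch $q-1$ was played, so $2^q\le T$. Averaging over the draw, the term $N_q\omega(S)$ becomes $N_q/N_{q-1}\le3$ times the sum of $\omega(\kappa\eps_t)$ over epoch $q-1$. Summing over epochs gives
\begin{equation}\label{eq:sumloss}
\E\sum_{t\le\tau}\ell(\sigma_t)\le CB\sqrt{TL}+3\,\E\sum_{t\le\tau}\omega(\kappa\eps_t).
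\end{equation}
The event $\{t\le\tau\}$ and the policy $\sigma_t$ are determined before $w^t$ arrives. Hence $\E\sum_{t\le\tau}f(z^t;w^t)=\E\sum_{t\le\tau}F(\sigma_t)$. Each coordinate of $\sum_{t\le\tau}(g(z^t;w^t)-G(\sigma_t))$ is sub-Gaussian with variance proxy $TB^2$, by Hoeffding's lemma. Therefore
\begin{equation}\label{eq:H}
\E H\le\E\sum_{t\le\tau}\max G(\sigma_t)+B\sqrt{2T\log m}.
\end{equation}
It follows that $U(A)\le\E\sum_{t\le\tau}\ell(\sigma_t)+B\sqrt{2T\log m}$.

It remains to account for early stopping. If $\tau<T$, then $\sum_{t\le\tau}c_k(z^t;w^t)>Tb_k-\bar C$ for some $k$. Whether or not $\tau<T$, we thus have
\begin{equation}\label{eq:stop}
\underline b\,(T-\tau)\le H/M+\bar C .
\end{equation}
Since $V\le\bar f\le M\underline b$, this gives $(T-\tau)V\le H+M\bar C$. Consequently $TV-\E\sum_{t\le\tau}f(z^t;w^t)\le U(A)+B$. The theorem follows from \eqref{eq:sumloss} and Proposition \ref{pro:dual}.
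\end{proof}

\subsection{Proof of Proposition \ref{pro:modulus}}
\begin{proof}
(a) Use $d\le1$ and $\inf\ell=0$ in the definition of stability.

(b) Let $\psi=(f,g)$ and $\Psi(\pi)=\E_\pi\psi$. We need the following claim, which is related to the openness theorem of \citet{samet}.

\emph{Let the policies $\pi_n$ be supported on nonempty sets $\calZ(w)\subseteq\calZ$, and let $\Psi(\pi_n)\to x$. Then, for large $n$, there are policies $\pi_n'$ with $\Psi(\pi_n')=x$ and $d(\pi_n,\pi_n')\to0$.}

Let $\mathcal Y$ be the convex set of values of $\Psi$ on policies supported on the sets $\calZ(w)$. We use induction on its dimension. Suppose first that $x$ is in the relative interior of $\mathcal Y$, which includes the case of dimension zero. Put $p_n=\|\Psi(\pi_n)-x\|^{1/2}$, and keep $\pi_n$ if $p_n=0$. Otherwise consider the points $x+\frac{1-p_n}{p_n}(x-\Psi(\pi_n))$. They lie in the affine hull of $\mathcal Y$ and tend to $x$, so for large $n$ they equal $\Psi(\pi_n'')$ for some policy $\pi_n''$. Take $\pi_n'=(1-p_n)\pi_n+p_n\pi_n''$.

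If $x$ is not in the relative interior, there is a vector $v$ such that $v^\top y$ is not constant on $\mathcal Y$ and
\[
v^\top x=\sup_{y\in\mathcal Y}v^\top y=\E_\calP\max_{z\in\calZ(w)}v^\top\psi(z;w).
\]
Let $\calZ'(w)$ be the set of maximizers. As $\calZ$ is finite, every other element of $\calZ(w)$ misses the maximum by at least some $\gamma(w)>0$. For every $a>0$,
\[
\pi_n(z\notin\calZ'(w))\le\calP(\gamma\le a)+v^\top(x-\Psi(\pi_n))/a .
\]
Letting $n\to\infty$ and then $a\to0$ shows that the left side tends to zero. Replace every decision outside $\calZ'(w)$ by the first element of $\calZ'(w)$. This moves $\pi_n$ by $o(1)$ and preserves the limit $x$. The set $\mathcal Y'$ associated with the sets $\calZ'(w)$ lies in $\mathcal Y\cap\{y:v^\top y=v^\top x\}$ and so has smaller dimension. The claim follows by induction.

If (b) failed, there would be $s_n\to0$ and $s_n$-stable policies $\pi_n$ with $\ell(\pi_n)/s_n$ bounded away from zero. Pass to a subsequence on which $\Psi(\pi_n)$ converges, and apply the claim with $\calZ(w)=\calZ$. The loss is a continuous function of $\Psi$ and $\ell(\pi_n)\le s_n$, so $\ell(\pi_n')=0$. Stability then gives $\ell(\pi_n)\le s_nd(\pi_n,\pi_n')=o(s_n)$, a contradiction.

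(c) Let $\pi^*$ play $z(\lambda^*;w)$, so that $d(\pi,\pi^*)=\pi(z\ne z(\lambda^*;w))$. By Proposition \ref{pro:dual}, every policy $\pi$ and every $x>0$ satisfy
\[
\ell(\pi)\ge D(\lambda^*)-F(\pi)+\lambda^{*\top}G(\pi)=\E_\pi\gap(z;\lambda^*,w)\ge x\big(d(\pi,\pi^*)-a_0x^\beta\big).
\]
Thus every minimizing sequence of $\ell$ converges to $\pi^*$, and $\ell(\pi^*)=0$. If $\pi$ is $s$-stable, then $\ell(\pi)\le s\,d(\pi,\pi^*)$. The display with $x=2s$ gives $d(\pi,\pi^*)\le2a_0(2s)^\beta$, and (c) follows.

(d) The policies form a polytope, on which $\ell$ is a maximum of finitely many affine functions. By \citet{hoffman}, the distance to the solution set of a feasible finite linear system is at most a constant times the largest violation of that system. Hence there is $s_0>0$ such that each $\pi$ is within distance $\ell(\pi)/s_0$ of a policy with zero loss. An $s$-stable $\pi$ therefore has $\ell(\pi)\le(s/s_0)\ell(\pi)$, which forces $\ell(\pi)=0$ if $s<s_0$.
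\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Stable policies exist by Ekeland's principle. Choose an $s$-stable $\pi$ with $\ell(\pi)\ge\omega(s)/2$, and let
\[
\Phi(\pi',\lambda)=F(\pi')-\lambda^\top G(\pi')-s\,d(\pi',\pi).
\]
Stability says that $\sup_{\pi'}\min_\lambda\Phi=J(\pi)$. By the minimax theorem, some $\lambda$ satisfies $\Phi(\pi',\lambda)\le J(\pi)$ for all $\pi'$. Abbreviate $\gap=\gap(z;\lambda,w)$. Let $\pi'$ follow $\pi$, except that it plays $z(\lambda;w)$ whenever $\gap>s$. Then
\[
F(\pi)-\lambda^\top G(\pi)+\E_\pi[\gap-s]_+\le\Phi(\pi',\lambda)\le J(\pi)\le F(\pi)-\lambda^\top G(\pi).
\]
Hence $\gap\le s$ almost surely under $\pi$, and $J(\pi)=D(\lambda)-\E_\pi\gap$.

Put $h=\min\{\gap,s\}$ and $\tilde f=f+2h$. The value $\tilde V$ of the instance with revenue $\tilde f$ satisfies
\[
\tilde V\ge J(\pi)+2\E_\pi h=2D(\lambda)-J(\pi).
\]
The rule $A$ receives the same information on both instances, so its run has the same law on both. Pointwise we have $f+h-\lambda^\top g\le\varphi(\lambda;w)$, and also $H\ge\lambda^\top\sum_{t\le\tau}g(z^t;w^t)$. By Wald's identity,
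\begin{align*}
U(A)+\tilde U(A)&=\E\Big[\tau(V+\tilde V)-2\sum_{t\le\tau}(f+h)(z^t;w^t)+2H\Big]\\
&\ge(V+\tilde V-2D(\lambda))\,\E\tau\ \ge\ \ell(\pi)\,\E\tau .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{pro:feas}}
\begin{proof}
Apply Section \ref{sec:inter} with the zero function in the role of the true revenue. The Slater policy has $\max G=0$, so the loss is $\ell^\circ(\pi)=\max G(\pi)$. Call its modulus $\omega^\circ$. Mixing any $\pi$ with the Slater policy, with weight $\ell^\circ(\pi)/(\ell^\circ(\pi)+M\delta)$ on the latter, gives a policy of zero loss within distance $\ell^\circ(\pi)/(M\delta)$ of $\pi$. Hence $\omega^\circ(s)=0$ for $s<M\delta$.

Write $\eps^c=\eps^c(\hat\theta)$. Since $|\hat f|\le\bar f$, condition \eqref{eq:S} holds for
\[
S=16\bar f+\kappa M\eps^c\le M\delta/2+\kappa M\eps^c .
\]
If $\eps^c<\delta/(2\kappa)$, then $\omega^\circ(S)=0$. Otherwise $\omega^\circ(S)\le S\le2\kappa M\eps^c$. Sum Proposition \ref{pro:epoch} over epochs as in \eqref{eq:sumloss}, and use \eqref{eq:H}. This gives
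\[
\E H\le CB\sqrt{TL}+6\kappa M\,\E\sum_{t\le\tau}\eps_t^c\,\one\big(\eps_t^c\ge\delta/(2\kappa)\big).
\]
For every $k$ with finite $\alpha_k$, the definition of $H$ and \eqref{eq:stop} give
\[
T\alpha_kb_k-\sum_{t\le\tau}c_k(z^t;w^t)\le H/M+\bar b\,(T-\tau)\le\frac{2\bar b}{\underline b}\,(H/M+\bar C).
\]
The right side is nonnegative and does not depend on $k$. Taking expectations and recalling that $B/M=\bar C+\bar b$ completes the proof.
\end{proof}

\end{document}
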